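\documentclass{article}
\usepackage{amsfonts,enumerate,amsmath,amsthm}

\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\begin{document}

\title{An efficient approximation scheme and new hardness results for minimizing the total weighted completion time on a single machine with one non-renewable resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the total weighted completion time of jobs that share one machine and consume one non-renewable resource, which is delivered at $q$ known dates.
Gy\"orgyi and Kis gave an FPTAS for constant $q$ and equal resource requirements.
We give an efficient polynomial time approximation scheme for arbitrary $q$ and arbitrary requirements, even under high-multiplicity encoding of the jobs.
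For constant $q$, its running time is $2^{O(\eps^{-1/3}\log^3(1/\eps))}$ times a polynomial in the input size.
Already for $q=3$ there is no FPTAS unless P $=$ NP, and the exponent $1/3$ cannot be lowered unless 3-SAT with $m$ clauses is solvable in time $2^{O(m^\alpha)}$ for some $\alpha<1$.
For equal requirements and constant $q$, we give an FPTAS for high-multiplicity input with any number of job classes.
Finally, the problem with two supplies, unit weights and unit requirements is NP-hard without high-multiplicity encoding.
\end{abstract}

\section{Introduction}\label{sec:intro}
A machine that works from a stock of raw material may have to wait for the next delivery.
Short and important jobs should be processed early, but so should jobs that use little material.
We investigate how well this conflict can be resolved in polynomial time, and how the running time must depend on the accuracy.

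Formally, a set $\J$ of $n$ jobs is to be processed without preemption on one machine.
Job $j$ has processing time $p_j>0$, weight $w_j>0$ and resource requirement $a_j\geq 0$.
Quantities $\tilde b_1,\ldots,\tilde b_q>0$ of the resource arrive at dates $0=u_1<\cdots<u_q$, and we write $b_\ell=\tilde b_1+\cdots+\tilde b_\ell$.
All these data are integers.
A schedule consists of start times $S_j\geq0$ such that no two jobs overlap.
It is {\em feasible\/} if, for $\ell=2,\ldots,q$, the jobs started before $u_\ell$ require at most $b_{\ell-1}$ units in total.
The objective is $\sum_j w_jC_j$, where $C_j=S_j+p_j$.

Surplus supply can be discarded, so we assume $b_q=\sum_j a_j$.
We also assume $q\geq2$, since for $q=1$ the non-decreasing $p_j/w_j$ order is optimal \cite{Smith56}.

\subsection{Terminology}\label{sec:terminology}
In the three-field notation of \cite{Graham79} the problem is $1|nr=1|\sum w_jC_j$.
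The tag $hme$ stands for {\em high-multiplicity encoding}: the input lists $h$ classes of identical jobs, with the class sizes in binary.
A schedule is then described by runs of identical jobs.
The size of the input is $|I|$ under either encoding.

An {\em approximation scheme\/} receives $\eps>0$ and returns a feasible schedule of value at most $1+\eps$ times the optimum.
It is a {\em PTAS\/} if it runs in polynomial time for each fixed $\eps$.
It is an {\em EPTAS\/} if it runs in time $f(1/\eps)\poly(|I|)$ for some function $f$, and an {\em FPTAS\/} if $f$ is a polynomial.
Throughout, $\poly$ denotes a polynomial that depends on neither $\eps$ nor $q$.

An {\em assignment\/} $x$ gives each job a supply period $x_j\in\{1,\ldots,q\}$. We put
\[
P_\ell(x)=\sum_{j:x_j<\ell}p_j,\qquad A_\ell(x)=\sum_{j:x_j<\ell}a_j,\qquad W_\ell(x)=\sum_{j:x_j\geq\ell}w_j .
\]
The assignment is {\em feasible\/} if $A_\ell(x)\leq b_{\ell-1}$ for $\ell=2,\ldots,q$.
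Its {\em signature\/} is the list of the numbers $P_\ell(x),W_\ell(x)$ for $\ell\geq2$.

The schedule of $x$ processes the periods in order, and the jobs of a period in non-decreasing $p_j/w_j$ order, as early as possible subject to $S_j\geq u_{x_j}$.
Let $F(x)$ be its value.
By Smith's rule, no schedule that processes the periods in order and satisfies $S_j\geq u_{x_j}$ is better.
A feasible assignment has a feasible schedule, and the start times of a feasible schedule define a feasible assignment.
Hence the optimum is the minimum of $F$ over the feasible assignments.

\subsection{Main results}\label{sec:results}
Our starting point is the paper of Gy\"orgyi and Kis \cite{GK20}; all comparisons refer to its arXiv version of April 2020.
It shows that $1|nr=1,a_j=1,q=2,hme|\sum C_j$ is NP-hard, using exponentially many jobs.
A short argument shows that the compact encoding is not needed.

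\begin{theorem}\label{thm:nph}
The problem $1|nr=1,a_j=1,q=2|\sum C_j$ is NP-hard under the normal encoding.
\end{theorem}

An FPTAS is known for $q=2$ \cite{Kis15}, and for constant $q$ if all jobs have the same requirement $\bar a$ \cite[Theorem 3]{GK20}.
The next theorem excludes a common generalization of these two results.

\begin{theorem}\label{thm:lower}
The problem $1|nr=1,q=3|\sum w_jC_j$ has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
Moreover, if it has an approximation scheme with running time $2^{O(\eps^{-\gamma})}\poly(|I|)$ for a constant $\gamma>0$, then 3-SAT with $m$ clauses can be decided in time $2^{O(m^{3\gamma})}$.
\end{theorem}

The Satisfiability Hypothesis of Stearns and Hunt \cite{SH90}, in the form we use, says that 3-SAT has no $2^{O(m^\alpha)}$ time algorithm for any $\alpha<1$.
Under this hypothesis, Theorem~\ref{thm:lower} rules out every $\gamma<1/3$.
Our main result attains every $\gamma>1/3$ for each constant $q$, and it also applies when $q$ is part of the input.

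\begin{theorem}\label{thm:eptas}
The problem $1|nr=1,hme|\sum w_jC_j$ has
\begin{enumerate}[(i)]
\item an approximation scheme with running time $2^{O(q^7\eps^{-1/3}\log^3(1/\eps))}\poly(|I|)$;
\item an EPTAS with running time $2^{\poly(1/\eps)}\poly(|I|)$ for arbitrary $q$.
\end{enumerate}
\end{theorem}

In particular, this answers the question in \cite{GK20} whether $1|nr=1|\sum w_jC_j$ can be approximated within a constant factor.

The FPTAS for $hme$-input in \cite[Theorem 4]{GK20} needs a constant number of job classes.
Our method removes this restriction.

\begin{theorem}\label{thm:fptas}
The problem $1|nr=1,a_j=\bar a,q=const,hme|\sum w_jC_j$ has an FPTAS, with $h$ part of the input. Its running time is $\eps^{-O(q^2)}\poly(|I|)$.
\end{theorem}

Table~\ref{tab:results} compares these theorems with the closest earlier results.

\begin{table}[!th]
\caption{Earlier and new results for $1|nr=1|\sum w_jC_j$.}\label{tab:results}
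\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
$q$ & \textbf{Restriction} & \textbf{Result} & \textbf{Source}\\
\hline\hline
arbitrary & $a_j=w_j=1$ & strongly NP-hard & \cite{BKO24}\\
2 & $a_j=w_j=1$, $hme$ & NP-hard & \cite{GK20}\\
2 & $a_j=w_j=1$ & NP-hard & Theorem~\ref{thm:nph}\\
3 & none & no FPTAS unless P $=$ NP & Theorem~\ref{thm:lower}\\
\hline
arbitrary & $a_j=w_j=1$ & $3/2$-approximation & \cite{BKO24}\\
arbitrary & $a_j=w_j$, $p_j=1$ & 2-approximation & \cite{HM21}\\
arbitrary & $a_j=w_j$ & 3-approximation & \cite{HM22}\\
arbitrary & $p_j=0$ & PTAS & \cite{BKO24}\\
constant & $p_j=w_j$ & PTAS & \cite{GK19}\\
arbitrary & none, $hme$ allowed & EPTAS & Theorem~\ref{thm:eptas}\\
\hline
2 & none & FPTAS & \cite{Kis15}\\
constant & $a_j=\bar a$ & FPTAS & \cite{GK20}\\
constant & $a_j=\bar a$, $hme$, $h=const$ & FPTAS & \cite{GK20}\\
constant & $a_j=\bar a$, $hme$ & FPTAS & Theorem~\ref{thm:fptas}\\
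\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Notation}\label{sec:notation}
\begin{tabular}{|l|l|}
\hline
$p(X),w(X),a(X)$ & sums of $p_j,w_j,a_j$ over a job set $X$\\
$r_j$ & the ratio $p_j/w_j$\\
$X^{>t}$, $X^{<t}$ & the jobs of $X$ with $r_j>t$, and with $r_j<t$\\
$Q(X)$ & optimum of $1||\sum w_jC_j$ for the jobs of $X$\\
$\mu(X,Y)$ & $\sum_{i\in X}\sum_{j\in Y}\min\{p_iw_j,p_jw_i\}$\\
$\Pi(x)$ & $\sum_{\ell\geq2}P_\ell(x)W_\ell(x)$\\
$z^+$ & $\max\{z,0\}$\\
$OPT$ & optimum value of the instance\\
\hline
\end{tabular}

\medskip
Smith's rule gives
\begin{equation}\label{eq:Q}
Q(X)=\tfrac12\mu(X,X)+\tfrac12\sum_{j\in X}p_jw_j .
\end{equation}
Since $\min\{p_iw_j,p_jw_i\}=w_iw_j\min\{r_i,r_j\}=p_ip_j\min\{1/r_i,1/r_j\}$, we have
\begin{equation}\label{eq:mu}
\mu(X,Y)=\int_0^\infty w(X^{>t})\,w(Y^{>t})\,dt=\int_0^\infty p(X^{<1/t})\,p(Y^{<1/t})\,dt .
\end{equation}
Thus $\mu(X,Y)^2\leq\mu(X,X)\mu(Y,Y)$ by the Cauchy--Schwarz inequality.

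\section{Previous work}\label{sec:prev}
Carlier \cite{Carlier84} proved that $1|nr=1|\sum w_jC_j$ is strongly NP-hard.
Kis \cite{Kis15} showed that the case $q=2$ is NP-hard and has an FPTAS.
Gy\"orgyi and Kis \cite{GK19,GK20} studied cases in which some job parameters are uniform or equal to each other.
Hashimoto and Mizuno \cite{HM21} proved their conjecture that list scheduling has ratio 2 when $p_j=1$ and $a_j=w_j$, and later obtained ratio 3 for $a_j=w_j$ and arbitrary $p_j$ \cite{HM22}.
B\'erczi, Kir\'aly and Omlor \cite{BKO24} treated unit weights and requirements, and gave a PTAS for zero processing times.
The latter case is also an instance of $1||\sum w_jf(C_j)$, with the $a_j$ as job lengths, for which Megow and Verschae \cite{MV18} have a PTAS.
For a different problem, load balancing in a norm, Chen, Tao and Verschae \cite{CTV22} found a scheme that is subexponential in $1/\eps$, together with a nearly matching conditional lower bound.

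We use several existing ideas.
Dynamic programming in Smith's order, with totals for each supply period as the state, is the method of \cite{GK20}.
Lists of undominated partial solutions go back to Nemhauser and Ullmann \cite{NU69}.
Geometric rounding of dates, separate treatment of small jobs, and shifting are standard \cite{Afrati99,HM85}.
Computing sets of late jobs separately for different time scales and taking their unions appears in \cite{BKO24}.
The reduction for Theorem~\ref{thm:nph} uses an even--odd pairing of jobs, as Lee and Liman \cite{LL92} did for a machine with a maintenance period.
The main new ingredients are the gadget of Section~\ref{sec:lower} and the creation of resource slack in Lemma~\ref{lem:core}.

\section{Problem $1|nr=1,a_j=1,q=2|\sum C_j$ is NP-hard}\label{sec:nph}
In this section and the next we reduce from SUBSET SUM.
An instance consists of positive integers $z_1,\ldots,z_m$ with sum $Z$ and an integer $T$ with $0<T<Z$.
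The question is whether some of the $z_i$ sum to $T$.

\begin{proof}[Proof of Theorem~\ref{thm:nph}]
Let $L=Z+1$.
For $i=1,\ldots,m$, create a pair of jobs with processing times $iL$ and $iL+z_i$.
Add a long job with processing time $(m+1)L$.
Let $\tilde b_1=m$, $\tilde b_2=m+1$ and $u_2=L\binom{m+1}{2}+T$.

Let a feasible assignment $x$ put the set $X$ in period 1 and the set $Y$ in period 2.
Since $|Y|\geq m+1$,
\[
\begin{split}
F(x)&=Q(X)+Q(Y)+|Y|\max\{u_2,p(X)\}\\
&\geq mu_2+\bigl(Q(X)+p(X)+Q(Y)\bigr),
\end{split}
\]
with equality if and only if $|Y|=m+1$ and $p(X)=u_2$.

In the parenthesis, the $i$th largest processing time of $X$ has coefficient $i+1$, and that of $Y$ has coefficient $i$.
The $2m+1$ smallest available coefficients are $1,2,2,\ldots,m+1,m+1$.
Let $\Phi$ be the value obtained by matching them with the processing times in decreasing order.
The processing times are positive and distinct.
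So the parenthesis is at least $\Phi$, with equality if and only if the long job is in $Y$ and every pair is split between $X$ and $Y$.
For such a partition, $p(X)=u_2$ says that the $z_i$ of the pairs whose longer job is in $X$ sum to $T$.
Hence $OPT\leq mu_2+\Phi$ if and only if the SUBSET SUM instance has a solution.
\end{proof}

\section{Problem $1|nr=1,q=3|\sum w_jC_j$ has no FPTAS unless P $=$ NP}\label{sec:lower}
We use one gadget of nine jobs for each $z_i$.
The objective function forces every gadget to be divided into three parts of equal weight.
There are two such divisions, and they favor different resource constraints.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Gadget $i\in\{1,\ldots,m\}$ has a job $j$ for each $(s,t)\in\{0,1,2\}^2$, with
\[
w_j=4^s+4^{3+t},\qquad p_j=i\,w_j,\qquad a_j=Lw_j+e_j .
\]
Here $L=3Z$ and $e_j=z_i([s+t\equiv0]-[s-t\equiv0])$.
Congruences are modulo 3, and $[\cdot]$ is 1 if the condition holds and 0 otherwise.
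Every job set $X$ satisfies $|e(X)|\leq2Z$.
Each gadget has weight $3\kappa$, where $\kappa=1+4+\cdots+4^5$.
The supplies are given by $u_2=p(\J)$, $u_3=2u_2$ and
\[
b_1=L\kappa m-Z-T,\qquad b_2=2L\kappa m-2Z+T,\qquad b_3=3L\kappa m .
\]
Let $X_\ell$ be the set of jobs in period $\ell$.
Call an assignment {\em balanced\/} if each $X_\ell$ receives weight $\kappa$ from each gadget.

\begin{claim}\label{cl:balanced}
A feasible balanced assignment exists if and only if the SUBSET SUM instance has a solution.
\end{claim}
\begin{proof}
No carry occurs when weights from one gadget are added in base 4.
So a subset of the gadget has weight $\kappa$ exactly when it uses each value of $s$ once and each value of $t$ once.
These six subsets are the lines $s+t\equiv c$ and $s-t\equiv c$, for $c=0,1,2$.
Lines from different families intersect.
Thus the two families are the only partitions into three sets of weight $\kappa$.
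The $e$-values of their lines are $(2z_i,-z_i,-z_i)$ and $(-2z_i,z_i,z_i)$, respectively.

A balanced assignment is feasible if and only if
\begin{equation}\label{eq:balanced}
e(X_1)\leq-Z-T\qquad\text{and}\qquad e(X_3)\geq2Z-T .
\end{equation}
These inequalities imply $e(X_3)-e(X_1)\geq3Z$.
Gadget $i$ contributes at most $3z_i$ to this difference.
So (\ref{eq:balanced}) requires that it contributes $(-2z_i,z_i)$ or $(-z_i,2z_i)$ to $(e(X_1),e(X_3))$, and both choices are available.
Let $T'$ be the sum of the $z_i$ over the gadgets with the first choice.
Then $e(X_1)=-Z-T'$ and $e(X_3)=2Z-T'$, so (\ref{eq:balanced}) holds exactly when $T'=T$.
\end{proof}

Consider any feasible assignment $x$.
As $L=3Z$ and $|e(X)|\leq2Z$, the conditions $a(X_1)\leq b_1$ and $a(X_3)\geq b_3-b_2$ imply $w(X_1)\leq\kappa m\leq w(X_3)$.
Therefore $W_2(x)+W_3(x)\geq3\kappa m$.
Period $\ell$ starts at $u_\ell$, so (\ref{eq:Q}) and (\ref{eq:mu}) give
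\[
F(x)=u_2\bigl(W_2(x)+W_3(x)\bigr)+\frac12\sum_jp_jw_j+\frac12\sum_{i=0}^{m-1}\sum_{\ell=1}^3w(X_\ell^{>i})^2 .
\]
For each $i$, the three numbers $w(X_\ell^{>i})$ sum to $3\kappa(m-i)$. By strict convexity,
\[
F(x)\geq F_0:=3\kappa mu_2+\frac12\sum_jp_jw_j+\frac{3\kappa^2}{2}\sum_{i=1}^mi^2,
\]
with equality if and only if $x$ is balanced.
Both $F(x)$ and $2F_0$ are integers.
By Claim~\ref{cl:balanced}, $OPT=F_0$ for a yes-instance, and $OPT\geq F_0+1/2$ for a no-instance.

Now $F_0=O(m^3)$, and an approximation scheme run with $\eps=1/(3F_0)$ separates the two cases.
An FPTAS would thus solve SUBSET SUM in polynomial time.
A scheme with running time $2^{O(\eps^{-\gamma})}\poly(|I|)$ would solve it in time $2^{O(m^{3\gamma})}\poly(|I|)$.
Finally, the textbook polynomial reduction \cite[Section 34.5.5]{CLRS} turns a 3-CNF formula with $m$ clauses into a SUBSET SUM instance with $O(m)$ numbers.
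\end{proof}

\section{EPTAS for $1|nr=1,hme|\sum w_jC_j$}\label{sec:eptas}
We first treat instances with few jobs and small integer processing times and weights.
Then we reduce instances with a single time scale to this case.
Finally we split a general instance into time scales.

We work with the excess of $F$ over $Q(\J)$.
In the schedule of $x$, the idle time before a job of period $\ell$ totals $\Delta_\ell(x)=\max_{1\leq\ell'\leq\ell}(u_{\ell'}-P_{\ell'}(x))$.
Comparing the order of each pair of jobs with Smith's order, we get $F(x)=Q(\J)+E(x)$, where $E=G+D$ and
\[
G(x)=\sum_{i,j:\,x_i<x_j}(p_iw_j-p_jw_i)^+,\qquad D(x)=\sum_jw_j\Delta_{x_j}(x).
\]
With $W_{q+1}=0$, we have $D=\sum_{\ell\geq2}\Delta_\ell(W_\ell-W_{\ell+1})=\sum_{\ell\geq2}(\Delta_\ell-\Delta_{\ell-1})W_\ell$.
So $D$ depends only on the signature.
If each entry of the signature changes by at most $\xi$, then changing first the $P_\ell$ and then the $W_\ell$ shows that the new value $D'$ satisfies
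\begin{equation}\label{eq:D}
|D'-D|\leq\xi\,(W_2+u_q).
\end{equation}

\subsection{Small processing times and weights}
We need two published results.

\medskip\noindent{\em Frank--Tardos theorem} \cite{FT87}.
Given $v\in\mathbb{Q}^d$ and an integer $H\geq2$, one can compute in polynomial time a vector $v'\in\mathbb{Z}^d$ with $\|v'\|_\infty\leq2^{4d^3}H^{d(d+2)}$ such that $v\cdot z$ and $v'\cdot z$ have the same sign for every $z\in\mathbb{Z}^d$ with $\|z\|_1<H$.

\medskip\noindent{\em Natarajan's lemma} (\cite{Nat89}; see \cite[Lemma 29.4]{SSBD14}).
Let $\mathcal F$ be a family of maps $V\to\{1,\ldots,k\}$.
A set $X\subseteq V$ is {\em shattered\/} if two distinct values can be specified for each $j\in X$ so that each of the $2^{|X|}$ resulting maps on $X$ extends to a member of $\mathcal F$.
If every shattered set has at most $d$ elements, then $|\mathcal F|\leq|V|^dk^{2d}$.

\medskip
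In the next lemma, zero processing times and weights are allowed, and the bounds $b_\ell$ may be any integers.

\begin{lemma}\label{lem:core}
Consider an instance with $N\leq M$ jobs and $2\leq k\leq M$ supply dates, in which the $p_j$ and $w_j$ are non-negative integers with $p(\J),w(\J)\leq M$.
Let $K$ be a positive integer.
In time $2^{O(Kk^3\log^3M)}\poly(|I|)$ one can compute a list of feasible assignments with the following property.
For every feasible $x$, the list contains an assignment $y$ with the same signature as $x$ and with
\[
G(y)\leq G(x)+kK^{-3}\Pi(x).
\]
\end{lemma}

\begin{proof}
Apply the Frank--Tardos theorem to $(a_1,\ldots,a_N,b_1,\ldots,b_{k-1})$ with $H=N+2$.
This preserves non-negativity and the set of feasible assignments.
So we may assume that these numbers have $O(M^3)$ bits.

Number the jobs in non-decreasing $r_j$ order, where $r_j=0$ if $p_j=0$, and $r_j=\infty$ if $p_j>0=w_j$.
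An {\em interval\/} is a set of consecutive jobs.
For an assignment $y$ of an interval, the signature, $G(y)$ and the vector $A(y)=(A_2(y),\ldots,A_k(y))$ count only the jobs of that interval.
The signature and $A(y)$ together form the {\em outcome\/} of $y$.
An assignment $y'$ of the same interval {\em dominates\/} $y$ if it has the same signature and $A(y')\leq A(y)$.
We call $y$ {\em efficient\/} if every such $y'$ has $A(y')=A(y)$.

\begin{claim}\label{cl:efficient}
The efficient assignments of an interval have $2^{O(k^2\log^2M)}$ distinct outcomes, and these can be listed in time $2^{O(k^2\log^2M)}$.
\end{claim}
\begin{proof}
For each such outcome, choose an assignment that attains it and maximizes $\sum_j2^jy_j$.
Let $\mathcal F$ be the family of the chosen assignments.
Suppose that $X$ is shattered with the same two periods $\ell<\ell'$ specified for all its jobs, and that $2^{|X|}>(M+1)^2$.
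Then two distinct subsets $Y,Y'$ of $X$ satisfy $p(Y)=p(Y')$ and $w(Y)=w(Y')$.
After removing their intersection we may assume that they are disjoint.
Name them so that $(a(Y),\sum_{j\in Y}2^j)$ is lexicographically larger than $(a(Y'),\sum_{j\in Y'}2^j)$.

Some $y\in\mathcal F$ puts $Y$ in period $\ell$ and $Y'$ in period $\ell'$.
Exchanging the two sets gives an assignment that dominates $y$.
As $y$ is efficient, the outcome is unchanged, so $a(Y)=a(Y')$.
But then the exchange increases $\sum_j2^jy_j$, a contradiction.

There are $\binom k2$ pairs of periods, so every shattered set has at most $k^2\log_2(M+1)$ elements.
Natarajan's lemma gives the bound.
The restriction of an efficient assignment to a subinterval is efficient.
Hence the outcomes can be listed by adding one job at a time and discarding the strictly dominated outcomes.
\end{proof}

\noindent{\em Windows.}
Fix a feasible $x$ for the analysis.
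Cut the job sequence into $O(K\log M)$ intervals, in each of which the ratios are all 0, all $\infty$, or within a factor $1+1/K$ of each other.
For each positive entry of the signature of $x$, mark the jobs at which its running sum first reaches $1/K,2/K,\ldots,K/K$ of its total.
Cut before and after every marked job.
We call the resulting intervals {\em windows}.
Their number is at most $\nu=O(K(k+\log M))$, where $\nu$ does not depend on $x$.

Let $V$ be a window with more than one job, and let $y$ be any assignment of $V$ with the same signature as $x|_V$.
Then $P_\ell(y)\leq P_\ell(x)/K$ and $W_\ell(y)\leq W_\ell(x)/K$ for all $\ell\geq2$.
Also, $(p_iw_j-p_jw_i)^+\leq p_iw_j/K$ for $i,j\in V$. Therefore
\begin{equation}\label{eq:window}
0\leq G(y)\leq\frac1K\sum_{\ell\geq2}P_\ell(y)W_\ell(y)\leq K^{-3}\Pi(x).
\end{equation}
For a window with one job, $G(y)=0$.

If $i$ lies in a later window than $j$, then $(p_iw_j-p_jw_i)^+=p_iw_j-p_jw_i$.
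If it lies in an earlier window, this term is zero.
So the contribution to $G$ of pairs from different windows depends only on the signatures of the windows.
By (\ref{eq:window}), reassigning one window while keeping its signature increases $G$ by at most $K^{-3}\Pi(x)$.

\medskip\noindent{\em Creating slack.}
Starting from $x$, do the following for $\ell=2,\ldots,k$.
Among all windows, and all assignments that dominate the current one on that window, choose one that decreases $A_\ell$ the most, and substitute it.
Let $g_\ell\geq0$ be this decrease, and let $x'$ be the final assignment.
Then $x'$ has the signature of $x$, and
\begin{equation}\label{eq:slack}
G(x')\leq G(x)+kK^{-3}\Pi(x),\qquad A_\ell(x')\leq b_{\ell-1}-g_\ell .
\end{equation}
Moreover, an assignment that dominates $x'$ on a subinterval of a window decreases $A_\ell$ by at most $g_\ell$.
To see this, extend it by $x'$ to the whole window.
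Domination is transitive, so the extension was a candidate in step $\ell$, and at that time it gave at least as large a decrease.

Let $\mathcal R$ be the set of all sums of at most $\nu$ vectors $A(y)$, where each $y$ is an efficient assignment of some interval.
This set does not depend on $x$.
By Claim~\ref{cl:efficient}, its size and the time to compute it are $2^{O(Kk^3\log^3M)}$.
Each prefix $\{1,\ldots,i\}$ is a disjoint union of at most $\min\{\nu,N\}$ subintervals of windows.
On each of them, choose an efficient assignment that dominates $x'$.
The sum $v\in\mathcal R$ of their vectors satisfies
\begin{equation}\label{eq:near}
0\leq A_\ell(x'|_{\{1,\ldots,i\}})-v_\ell\leq Ng_\ell\qquad(\ell=2,\ldots,k).
\end{equation}

\noindent{\em The algorithm.}
For each of the $M^{O(k)}$ vectors $(\gamma_2,\ldots,\gamma_k)$ of powers of two between 1 and $a(\J)+1$, do the following.
\begin{enumerate}[1.]
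\item Define $\tilde A_\ell$ like $A_\ell$, but with each $a_j$ rounded up to a multiple of $\gamma_\ell$.
\item Assign the jobs $1,\ldots,N$ in turn by dynamic programming. A state consists of the signature, $G$ and $\tilde A$ of a partial assignment. Store one partial assignment for each state. Keep a state only if some $v\in\mathcal R$ satisfies $0\leq\tilde A_\ell-v_\ell\leq3N^2\gamma_\ell$ for all $\ell$.
\item Output the complete assignments with $\tilde A_\ell\leq b_{\ell-1}$ for all $\ell$.
\end{enumerate}
The transitions are well defined.
Indeed, putting job $i$ in period $\ell$ increases $G$ by the sum of $p_iw_j-p_jw_i$ over the jobs $j<i$ in periods after $\ell$, and the signature determines this sum.
Each stage has at most $|\mathcal R|M^{O(k)}$ states, which gives the time bound.
All outputs are feasible, as $A_\ell\leq\tilde A_\ell$.

Consider the run in which each $\gamma_\ell$ is the largest power of two with $N(\gamma_\ell-1)\leq g_\ell$.
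Then $g_\ell<2N\gamma_\ell$, and rounding adds at most $N(\gamma_\ell-1)$ to $A_\ell$.
By (\ref{eq:near}), the state of every prefix of $x'$ is kept.
By (\ref{eq:slack}), the final state of $x'$ passes the test in step 3.
The assignment stored with this state is the required $y$.
\end{proof}

\subsection{A single time scale}
From now on the input may be an $hme$-input, and the dates may be rational.
The constants hidden in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:scale}
Consider an instance with $k\geq2$ supply dates, all at most $\theta$.
Let $\omega>0$, and let $K$ be an integer with $K^3\geq k^2$.
Let $1/\eta\geq k$ be an integer that exceeds a suitable absolute constant.
Put $\rho=\theta/\omega$ and
\[
\beta=p(\J^{<\eta\rho})/\theta+w(\J^{>\rho/\eta})/\omega .
\]
In time $2^{O(Kk^3\log^3(1/\eta))}\poly(|I|)$ one can compute a list of feasible assignments with the following property.
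If $x$ is feasible, $P_k(x)\leq\theta$ and $W_2(x)\leq\omega$, then the list contains an assignment $y$ with $P_k(y)\leq4\theta$, $W_2(y)\leq4\omega$ and
\[
E(y)\leq E(x)+kK^{-3}\Pi(x)+O(\eta+\beta)\,\theta\omega .
\]
\end{lemma}

\begin{proof}
Scale times and weights so that $\theta=\omega=1$, and fix such an $x$.
The jobs of $\J^{<\eta}$ in period 1 have total processing time at most 1.
The other jobs of $\J^{<\eta}$ have total weight at most 1, and so total processing time at most $\eta$.
A symmetric argument applies to $\J^{>1/\eta}$.
Hence $\beta\leq2+2\eta$.

\medskip\noindent{\em Step 1: rounding the ratios.}
The {\em size\/} of job $j$ is $s_j=\max\{p_j,w_j\}$.
Round the smaller of $p_j$ and $w_j$ down to a multiple of $\eta^2s_j$.
Hats denote quantities computed from the rounded data.
Then $(\hat p_j,\hat w_j)=s_jv$, where the {\em direction\/} $v\in[0,1]^2$ takes $O(\eta^{-2})$ values.
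We have $p_j-\hat p_j\leq\eta^2w_j$ and $w_j-\hat w_j\leq\eta^2p_j$.
So every assignment satisfies
\begin{equation}\label{eq:hat}
(1-\eta)P_\ell-\beta\leq\hat P_\ell\leq P_\ell,\qquad(1-\eta)W_\ell-\beta\leq\hat W_\ell\leq W_\ell .
\end{equation}
We claim that
\begin{equation}\label{eq:hatE}
|E(y)-\hat E(y)|=O(\eta+\beta)\quad\text{whenever }P_k(y),W_2(y)\leq4 .
\end{equation}
For $D$ this follows from (\ref{eq:D}) and (\ref{eq:hat}).
For $G$, consider the pairs $(i,j)$ with $y_i<y_j$.
Their products $p_iw_j$ sum to at most 16.
Those with $r_i<\eta$ or $r_j>1/\eta$ contribute at most $4\beta$ to each of $G$ and $\hat G$.
For any other pair, $w_i\leq p_i/\eta$ and $p_j\leq w_j/\eta$.
So rounding decreases each of $p_iw_j$ and $p_jw_i$ by at most $\eta^2(w_iw_j+p_ip_j)\leq2\eta p_iw_j$.
This proves (\ref{eq:hatE}).

Let $\sigma_{v\ell}$ be the total size of the jobs of direction $v$ in period $\ell$.
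The $\hat P_\ell$ and $\hat W_\ell$ are linear functions of $\sigma$ with coefficients in $[0,1]$.
The function $\hat G$ is quadratic in $\sigma$, and its partial derivatives lie between 0 and $\hat P_k+\hat W_2$.
Together with (\ref{eq:D}), this gives the following fact.
\begin{itemize}
\item[($*$)] If $\hat P_k,\hat W_2\leq2$ and $\sigma$ changes by $O(\eta)$ in the $1$-norm, then $\hat E$ and all $\hat P_\ell,\hat W_\ell$ change by $O(\eta)$.
\end{itemize}

\noindent{\em Step 2: forming items.}
The {\em home\/} of a job is period $k$ if $\hat p_j\geq\hat w_j$, and period 1 otherwise.
It depends only on the direction.
For $\ell\geq2$, a job is {\em away at $\ell$} if exactly one of its period and its home is smaller than $\ell$.
In $x$, the jobs of one direction that are away at $\ell$ have total size at most 1.

Let $\delta=\eta^4$.
Within each direction, the jobs with $s_j<\delta$ form one {\em small group}.
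The jobs with $\delta\leq s_j\leq1$ form {\em large groups\/} according to the value of $\lfloor s_j/\delta^2\rfloor$.
Sort a large group by $a_j$ and a small group by $a_j/s_j$.
The order is non-increasing if the home is 1, and non-decreasing if it is $k$.
Cut each small group from the front into {\em bundles}, closing a bundle as soon as its size reaches $\delta$.
Every bundle has size less than $2\delta$, and only the last one may have size less than $\delta$.

The {\em items\/} are the first $1/\delta$ jobs of each large group and the first $1/\delta$ bundles of each small group (all of them if there are fewer).
In addition, all remaining jobs of a direction form one {\em rest item}.
Sizes and requirements add up within an item.
There are $N=\eta^{-O(1)}$ items.
They can be computed from $hme$-input in time $\poly(|I|,1/\eta)$, by sorting the classes and using integer division.

We turn $x$ into an assignment $x'$ of items.
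For each group and each $\ell$, replace the set $X$ of its jobs that are away at $\ell$ as follows.
\begin{itemize}
\item In a large group, take the first $|X|$ jobs.
\item In a small group with home 1, take the shortest initial run of bundles whose size is at least that of $X$.
\item In a small group with home $k$, take the longest initial run of bundles whose size is at most that of $X$.
\end{itemize}
The new sets are nested like the old ones, so they define an assignment.
Each uses at most $1/\delta$ jobs or bundles, and jobs of size greater than 1 are never away.
Thus all rest items are at home in $x'$.
By the sorting rule, the requirement of the away set does not decrease if the home is 1, and does not increase if the home is $k$.
Hence no $A_\ell$ increases, and $x'$ is feasible.

For each direction and each $\ell$, the size that is away changes by at most $\delta^2/\delta$ in the large groups together, and by at most $2\delta$ in the small group.
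So $\sigma$ changes by $O(k\eta^{-2}\delta)=O(\eta)$ in the $1$-norm.

\medskip\noindent{\em Step 3: passing to small integers.}
The rest items of directions $(1,0)$ and $(0,1)$ affect neither $\hat E$ nor the rounded signature when they are at home.
Fix them there and remove them, adjusting the bounds $b_\ell$.
Any other rest item has size at most $2\eta^{-2}$, since each unit of its size adds at least $\eta^2$ to $\hat P_2(x)+\hat W_2(x)$.
(If this bound fails, no such $x$ exists and we return the empty list.)

Round the sizes of the remaining items down to multiples of $\eta/N$.
For any assignment this changes $\sigma$ by at most $\eta$ in the $1$-norm.
The processing times and weights are now multiples of $\eta^3/N$.
After rescaling, Lemma~\ref{lem:core} applies to the items with $M=\eta^{-O(1)}$.
We return its list, read as assignments of the original jobs.
These are feasible, because the requirements were not rounded.

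By ($*$) and (\ref{eq:hatE}), the assignment $x'$ has the following values in the item instance before rescaling: $P_k,W_2\leq1+O(\eta)$, $\Pi\leq\Pi(x)+O(k\eta)$, and $E\leq E(x)+O(\eta+\beta)$.
Lemma~\ref{lem:core} gives an assignment $y$ with the same signature, and hence the same $D$, whose $G$ is larger by at most $kK^{-3}\Pi(x)+O(\eta)$.
Here we used $K^3\geq k^2$.
Undoing Step 3 changes the values of $y$ by $O(\eta)$, by ($*$).
Then (\ref{eq:hat}) gives
\[
P_k(y),W_2(y)\leq\frac{1+O(\eta)+\beta}{1-\eta}\leq4
\]
for the original data, and (\ref{eq:hatE}) completes the proof.
\end{proof}

\subsection{General instances}\label{sec:general}
We may assume that $1/\eps$ is a sufficiently large integer, and it suffices to reach the ratio $1+O(\eps)$.

\begin{lemma}\label{lem:prefix}
Some feasible assignment $x^*$ satisfies $F(x^*)\leq(1+\eps)OPT$ and $P_\ell(x^*)\leq u_\ell/\eps$ for all $\ell$.
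\end{lemma}
\begin{proof}
Take an optimal schedule, and let $x^*_j$ be the largest $\ell$ with $u_\ell\leq\max\{S_j,\eps C_j\}$.
The jobs with $x_j^*<\ell$ start before $u_\ell$ and finish before $u_\ell/\eps$.
This gives feasibility and the bound on $P_\ell$.
The start times $S_j+\eps C_j$ define a schedule of value $(1+\eps)OPT$ that processes the periods of $x^*$ in order and starts no job $j$ before $u_{x^*_j}$.
\end{proof}

Let $R=\eps^{-4}$.
Split the sequence $2,\ldots,q$ into {\em blocks\/} $B_1,B_2,\ldots$ by cutting between $\ell$ and $\ell+1$ whenever $u_{\ell+1}\geq Ru_\ell$.
Put $\tau_c=u_{\min B_c}$ and $\theta_c=u_{\max B_c}/\eps$.
Both sequences at least double from one block to the next, and
\begin{equation}\label{eq:gap}
\sum_{c'<c}\theta_{c'}\leq2\eps^3\tau_c .
\end{equation}

{\em Subproblem $c$} has all the jobs, the periods $\{1\}\cup B_c$ with their dates, and the constraints $A_\ell\leq b_{\ell-1}$ for $\ell\in B_c$.
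Up to the names of the periods, it is an instance of our problem.
For an assignment $y$ of this subproblem, let $\bar P(y)=P_{\max B_c}(y)$ and $\bar W(y)=W_{\min B_c}(y)$.
The values $\Delta_\ell(y)$, $E(y)$ and $\Pi(y)$ refer to the periods of the subproblem only.
Set
\[
k=1+\max_c|B_c|,\quad\Gamma=\max_c\frac{\theta_c}{\tau_c},\quad K=\lceil(k^2/\eps)^{1/3}\rceil,\quad\frac1\eta=\lceil k\Gamma/\eps^2\rceil .
\]
The algorithm is as follows.
\begin{enumerate}[1.]
\item For each $c$, apply Lemma~\ref{lem:scale} to subproblem $c$, with $\theta=\theta_c$ and with every power of two $\omega\in[1,2w(\J)]$.
\item Among the listed assignments with $\bar P\leq4\theta_c$, let $y^c$ minimize $E+\eps\tau_c\bar W$.
\item Output the schedule of the assignment $y$ given by $y_j=\max_cy_j^c$.
\end{enumerate}
For $hme$-input, number the jobs of each class and let every $y^c$ be non-decreasing along this numbering.
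Then all the assignments are described by job counts, and steps 2 and 3 take time polynomial in $|I|$ and the total size of the lists.

\begin{lemma}\label{lem:blocks}
The algorithm returns a feasible schedule of value $(1+O(\eps))OPT$ in time $2^{O(Kk^3\log^3(1/\eta))}\poly(|I|)$.
\end{lemma}

\begin{proof}
The time bound follows from Lemma~\ref{lem:scale}.
Take $x^*$ from Lemma~\ref{lem:prefix}, let $C_j$ be its completion times, and put $F^*=F(x^*)\geq Q(\J)$.
Define $x^c_j=1$ if $x^*_j<\min B_c$, and $x^c_j=\min\{x_j^*,\max B_c\}$ otherwise.
For $\ell\in B_c$, the assignments $x^c$ and $x^*$ have the same $P_\ell$, $W_\ell$ and $A_\ell$.
So $x^c$ is feasible for subproblem $c$, and $\bar P(x^c)\leq\theta_c$.
We write $E=\sum_jE_j$, where
\[
E_j(x)=w_j\Delta_{x_j}(x)+\sum_{i:x_i<x_j}(p_iw_j-p_jw_i)^+ .
\]

\begin{claim}\label{cl:split}
We have $\sum_c\tau_c\bar W(x^c)\leq2F^*$, $\sum_c\Pi(x^c)\leq2kF^*$, and $\sum_cE(x^c)\leq E(x^*)+4\eps^3F^*$.
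\end{claim}
\begin{proof}
Write $\sum_c\Pi(x^c)=\sum_jw_j\sum_{2\leq\ell\leq x^*_j}P_\ell(x^*)$, so that all three quantities are sums over jobs.
A job with $x_j^*=1$ contributes nothing.
Let $x^*_j\in B_c$, so that $\tau_c\leq C_j$.
Job $j$ contributes $w_j\sum_{c'\leq c}\tau_{c'}\leq2w_jC_j$ to the first sum.
By (\ref{eq:gap}), it contributes at most $kw_j(C_j+\sum_{c'<c}\theta_{c'})\leq2kw_jC_j$ to the second.
For the third, $E_j(x^{c'})$ is zero if $c'>c$, at most $E_j(x^*)$ if $c'=c$, and at most $2\theta_{c'}w_j$ if $c'<c$.
Now apply (\ref{eq:gap}) again.
\end{proof}

\begin{claim}\label{cl:solve}
All the $y^c$ exist. With $\Omega=\sum_c\tau_c\bar W(y^c)$, they satisfy
\[
\sum_cE(y^c)+\eps\Omega\leq E(x^*)+O(\eps)F^* .
\]
\end{claim}
\begin{proof}
Since $b_{q-1}<a(\J)$, we have $\bar W(x^c)\geq1$.
Let $\omega_c$ be the least power of two that is at least $\bar W(x^c)$.
Let $\rho_c$ and $\beta_c$ be the corresponding values in Lemma~\ref{lem:scale}.
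That lemma supplies a candidate for step 2, and so
\begin{equation}\label{eq:candidate}
E(y^c)+\eps\tau_c\bar W(y^c)\leq E(x^c)+kK^{-3}\Pi(x^c)+4\eps\tau_c\omega_c+O(\eta+\beta_c)\theta_c\omega_c .
\end{equation}
Claim~\ref{cl:split} gives $\sum_c\tau_c\omega_c\leq4F^*$, and hence $\sum_c\theta_c\omega_c\leq4\Gamma F^*$.
By the same claim and the choice of $K$ and $\eta$, the right-hand sides of (\ref{eq:candidate}) sum to at most $E(x^*)+O(\eps)F^*+O(\sum_c\beta_c\theta_c\omega_c)$.

It remains to bound the last sum.
The $\omega_c$ are non-increasing, so $\rho_{c+1}\geq2\rho_c$.
Integrate the first formula in (\ref{eq:mu}) over the disjoint intervals $(\rho_c/(2\eta),\rho_c/\eta)$, and the second over the disjoint intervals $(1/(2\eta\rho_c),1/(\eta\rho_c))$.
Since $\mu(\J,\J)\leq2F^*$, we obtain
\[
\sum_c\rho_c\,w(\J^{>\rho_c/\eta})^2\leq4\eta F^*,\qquad\sum_cp(\J^{<\eta\rho_c})^2/\rho_c\leq4\eta F^* .
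\]
Therefore $\sum_c\beta_c^2\theta_c\omega_c\leq16\eta F^*$.
The Cauchy--Schwarz inequality now gives $\sum_c\beta_c\theta_c\omega_c\leq8\sqrt{\eta\Gamma}F^*\leq8\eps F^*$.
\end{proof}

\begin{claim}\label{cl:merge}
The assignment $y$ is feasible, and
\[
E(y)\leq\sum_cE(y^c)+\eps^4\Omega+8\sqrt{\eps^3\Omega F^*}.
\]
\end{claim}
\begin{proof}
Let $U_c=\{i:y^c_i<\max B_c<y_i\}$ and $U=\bigcup_cU_c$. For $\ell\in B_c$,
\begin{equation}\label{eq:merge}
\{i:y_i<\ell\}=\{i:y^c_i<\ell\}\setminus U_c .
\end{equation}
So $A_\ell(y)\leq A_\ell(y^c)$, and $y$ is feasible.

If $y_j=1$, then $E_j(y)=0$.
Let $y_j\in B_c$, so that $y_j=y_j^c$, and put $X=\{i\in U_c:y_i^c<y_j\}$.
The dates of earlier blocks are at most $\eps^4\tau_c$.
Together with (\ref{eq:merge}), this gives
\[
\Delta_{y_j}(y)\leq\Delta_{y_j}(y^c)+p(X)+\eps^4\tau_c .
\]
On the other hand, the terms $(p_iw_j-p_jw_i)^+$ with $i\in X$ occur in $E_j(y^c)$ but not in $E_j(y)$.
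As $p_iw_j-(p_iw_j-p_jw_i)^+=\min\{p_iw_j,p_jw_i\}$, we get
\[
E_j(y)\leq E_j(y^c)+\eps^4\tau_cw_j+\mu(U,\{j\}).
\]
Summing over $j$ yields $E(y)\leq\sum_cE(y^c)+\eps^4\Omega+\mu(U,\J)$.

We have $p(U_c)\leq4\theta_c$ and $w(U_c)\leq\sum_{c'>c}\bar W(y^{c'})$. Hence, by (\ref{eq:gap}),
\[
\mu(U,U)\leq2\sum_{c\leq c'}p(U_c)w(U_{c'})\leq16\sum_{c'}\theta_{c'}w(U_{c'})\leq32\eps^3\Omega .
\]
Thus $\mu(U,\J)^2\leq\mu(U,U)\mu(\J,\J)\leq64\eps^3\Omega F^*$.
\end{proof}

Since $E\geq0$, Claim~\ref{cl:solve} implies $\Omega=O(F^*/\eps)$.
Claims~\ref{cl:solve} and~\ref{cl:merge} then give $E(y)\leq E(x^*)+O(\eps)F^*$.
Adding $Q(\J)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eptas}]
We always have $k\leq q$ and $\Gamma\leq R^q/\eps$.
So $K=O(q^{2/3}\eps^{-1/3})$ and $\log(1/\eta)=O(q\log(1/\eps))$, and Lemma~\ref{lem:blocks} gives (i).

For (ii), we first postpone some supplies so that the blocks become short.
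Suppose each date $u_\ell$ is replaced by $u'_\ell\geq u_\ell$, keeping the order and merging equal dates.
A feasible schedule of the new instance is feasible for the old one.
Conversely, a feasible schedule of the old instance becomes feasible for the new one if each job $j$ is delayed by $\max\{u'_\ell-u_\ell:u_\ell\leq S_j\}$.
These delays are non-decreasing along the schedule, so they create no overlap.

First round each positive date up to a power of $1+\eps$.
This increases the optimum by a factor of at most $1+\eps$.
Next, let $H=R/\eps$.
For each $s\in\{0,\ldots,H-1\}$, form an instance by moving all dates in $(R^i,R^{i+1})$ to $R^{i+1}$, for every $i\geq0$ with $i\equiv s\pmod H$.
Take an optimal schedule for the dates before this second change.
The delays of job $j$, summed over all $s$, are at most $\sum_{i:R^i<C_j}R^{i+1}\leq2RC_j$.
So for some $s$ the optimum grows by a factor of at most $1+2\eps$.

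In each of these instances, no block has dates on both sides of an emptied interval.
Hence $\Gamma\leq R^H/\eps$ and $k=O(\eps^{-1}H\log R)$.
Thus $k$, $K$ and $\log(1/\eta)$ are polynomially bounded in $1/\eps$.
We apply Lemma~\ref{lem:blocks} to all $H$ instances and return the best schedule.
\end{proof}

\section{FPTAS for $1|nr=1,a_j=\bar a,q=const,hme|\sum w_jC_j$}\label{sec:fptas}
For constant $q$, the only step above that is not polynomial in $1/\eps$ is the use of Lemma~\ref{lem:core}.
With equal requirements, enough slack can be created by moving a few bundles.

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
We modify the proof of Lemma~\ref{lem:scale}.
Take the assignment $x'$ from Step 2, in which the rest items are at home.
For $\ell=2,\ldots,k$ in turn, choose a bundle of largest requirement among those in periods before $\ell$, and move it to period $\ell$.
Let $g_\ell$ be its requirement, with $g_\ell=0$ if there is no such bundle.
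The resulting assignment $x''$ satisfies $A_\ell(x'')\leq b_{\ell-1}-g_\ell$, and each of its bundles before period $\ell$ requires at most $g_\ell$.
The moves change $\sigma$ by $O(k\delta)=O(\eta)$.
So, by ($*$), $x''$ can replace $x'$ in the rest of the analysis.

In Step 3 we use the following dynamic program instead of Lemma~\ref{lem:core}.
It is run for each of the at most $(N+1)^k$ possible vectors $(g_2,\ldots,g_k)$.
It assigns the items in non-decreasing ratio order and keeps the rest items at home.
A bundle may be placed before period $\ell$ only if it requires at most $g_\ell$.
A state records the signature, $G$, and two further numbers for each $\ell$:
\begin{itemize}
\item the number of items from large groups that are placed before period $\ell$;
\item the total requirement of the bundles placed before period $\ell$, each rounded up to a multiple of $g_\ell/N$ (this total is 0 if $g_\ell=0$).
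\end{itemize}
The first number takes at most $N+1$ values, and the second at most $N^2+1$.
So there are $M^{O(k)}$ states.

Each item from a large group requires exactly $\bar a$.
A final state therefore determines an upper bound on $A_\ell$ that exceeds the true value by at most $g_\ell$.
We output one assignment for each final state in which these upper bounds meet the resource constraints.
All outputs are feasible, and one of them has the same signature and the same $G$ as $x''$.

Thus, for equal requirements, Lemma~\ref{lem:scale} holds with running time $\eta^{-O(k)}\poly(|I|)$.
In Section~\ref{sec:general} we have $k\leq q$ and $1/\eta=\eps^{-O(q)}$.
The algorithm of Lemma~\ref{lem:blocks} therefore runs in time $\eps^{-O(q^2)}\poly(|I|)$.
\end{proof}

\section{Conclusion}
The problem $1|nr=1|\sum w_jC_j$ has an EPTAS, even for $hme$-input.
For constant $q$ our scheme has the exponent $1/3$, up to logarithmic factors, and under the Satisfiability Hypothesis this is best possible already for $q=3$.
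We have not tried to optimize the polynomial in Theorem~\ref{thm:eptas}(ii), and the best exponent for arbitrary $q$ remains open.
The reduction for Theorem~\ref{thm:lower} uses several different weights, so it also leaves open whether $1|nr=1,q=3|\sum C_j$ has an FPTAS.

\begin{thebibliography}{99}\small
\bibitem{Afrati99} F. Afrati et al. Approximation schemes for minimizing average weighted completion time with release dates. In {\em Proc. FOCS}, 1999.
\bibitem{BKO24} K. B\'erczi, T. Kir\'aly, S. Omlor. Scheduling with non-renewable resources: minimizing the sum of completion times. {\em J. Scheduling} 27 (2024), 151--164.
\bibitem{Carlier84} J. Carlier. {\em Probl\`emes d'ordonnancement \`a contraintes de ressources: algorithmes et complexit\'e}. Th\`ese d'\'etat, Universit\'e Paris VI, 1984.
\bibitem{CTV22} L. Chen, L. Tao, J. Verschae. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. In {\em Proc. SODA}, 2022. arXiv:2107.06261.
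\bibitem{CLRS} T. H. Cormen, C. E. Leiserson, R. L. Rivest, C. Stein. {\em Introduction to Algorithms}, 3rd ed. MIT Press, 2009.
\bibitem{FT87} A. Frank, \'E. Tardos. An application of simultaneous diophantine approximation in combinatorial optimization. {\em Combinatorica} 7 (1987), 49--65.
\bibitem{Graham79} R. L. Graham, E. L. Lawler, J. K. Lenstra, A. H. G. Rinnooy Kan. Optimization and approximation in deterministic sequencing and scheduling: a survey. {\em Ann. Discrete Math.} 5 (1979), 287--326.
\bibitem{GK19} P. Gy\"orgyi, T. Kis. Minimizing total weighted completion time on a single machine subject to non-renewable resource constraints. {\em J. Scheduling} 22 (2019), 623--634.
\bibitem{GK20} P. Gy\"orgyi, T. Kis. New complexity and approximability results for minimizing the total weighted completion time on a single machine subject to non-renewable resource constraints. arXiv:2004.00972, 2020.
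\bibitem{HM21} S. Hashimoto, S. Mizuno. A tight approximation ratio of a list scheduling algorithm for a single-machine scheduling problem with a non-renewable resource. {\em J. Scheduling}, 2021. doi:10.1007/s10951-021-00681-y.
\bibitem{HM22} S. Hashimoto, S. Mizuno. A 3-approximation list scheduling algorithm for a single-machine scheduling problem with a non-renewable resource and total weighted completion time criterion. {\em J. Oper. Res. Soc. Japan} 65 (2022), 151--171.
\bibitem{HM85} D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. {\em J. ACM} 32 (1985), 130--136.
\bibitem{Kis15} T. Kis. Approximability of total weighted completion time with resource consuming jobs. {\em Oper. Res. Lett.} 43 (2015), 595--598.
\bibitem{LL92} C.-Y. Lee, S. D. Liman. Single machine flow-time scheduling with scheduled maintenance. {\em Acta Informatica} 29 (1992), 375--382.
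\bibitem{MV18} N. Megow, J. Verschae. Dual techniques for scheduling on a machine with varying speed. {\em SIAM J. Discrete Math.} 32 (2018), 1541--1571.
\bibitem{Nat89} B. K. Natarajan. On learning sets and functions. {\em Machine Learning} 4 (1989), 67--97.
\bibitem{NU69} G. L. Nemhauser, Z. Ullmann. Discrete dynamic programming and capital allocation. {\em Management Science} 15 (1969), 494--505.
\bibitem{SSBD14} S. Shalev-Shwartz, S. Ben-David. {\em Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.
\bibitem{Smith56} W. E. Smith. Various optimizers for single-stage production. {\em Naval Res. Logist. Quart.} 3 (1956), 59--66.
\bibitem{SH90} R. E. Stearns, H. B. Hunt III. Power indices and easier hard problems. {\em Math. Systems Theory} 23 (1990), 209--225.
\end{thebibliography}

\end{document}
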